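# Sharp Stability of the Representation of Pseudoaffine Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchi, Hadjisavvas and Schaible proved that if $T$ and $-T$ are pseudomonotone on $\mathbb R^n$, then $T(x)=g(x)(Ax+u)$ with $g$ positive and $A$ skew-symmetric. We show that this representation is stable. Suppose that $n\ge2$ and that $T$ and $-T$ satisfy the implication defining pseudomonotonicity on all of $\mathbb R^n$, with its premise unchanged and a relative error $\varepsilon$ in its conclusion. Then $T$ has the above form up to a relative error $C\varepsilon\log n$, uniformly on $\mathbb R^n$, where $C$ is an absolute constant. No regularity of $T$ is assumed. The bound has the optimal order whenever $\varepsilon\log n\le 1$, and stability fails in $\ell_2$.

*Keywords:* Pseudomonotone map, pseudoaffine map, quasimonotone map, stability, quasi-linear map

*2020 Mathematics Subject Classification:* 47H05, 26B25, 39B82

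## 1. Introduction

Pseudomonotone maps were introduced by Karamardian [10] as the counterpart, for variational inequalities, of pseudoconvex functions. A map $T:\mathbb R^n\to\mathbb R^n$ is pseudomonotone if, for all $x,y$,
$$\langle T(x),y-x\rangle\ge0\ \Rightarrow\ \langle T(y),y-x\rangle\ge0. \tag{1}$$
It is *pseudoaffine* if $-T$ has this property too. Variational inequalities with such maps were studied in [2]. Bianchi, Hadjisavvas and Schaible then determined the whole class, using invariance of domain, Borsuk's theorem and the fundamental theorem of projective geometry.

**Theorem 1.1** ([1]). *The pseudoaffine maps on $\mathbb R^n$ are exactly the maps $T(x)=g(x)(Ax+u)$, where $g$ is a positive function, $A$ is a skew-symmetric linear map and $u\in\mathbb R^n$.*

A related exact result is Fishburn's representation of preferences by skew-symmetric bilinear forms [5]. Neither theorem applies when its hypotheses hold only approximately. Our purpose is to find out how much of Theorem 1.1 survives an error in (1).

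Condition (1) involves only the directions of the values of $T$, so the error should be measured as an angle. Given $\varepsilon\ge0$, we call $T$ *$\varepsilon$-pseudomonotone* if, for all $x,y$,
$$\langle T(x),y-x\rangle\ge0\ \Rightarrow\ \langle T(y),y-x\rangle\ge-\varepsilon\|T(y)\|\,\|y-x\|. \tag{2}$$
We call $T$ *$\varepsilon$-pseudoaffine* if both $T$ and $-T$ satisfy (2). We look for a positive function $g$, a skew-symmetric linear map $A$ and a vector $u$ such that
$$\|T(x)-g(x)(Ax+u)\|\le\delta\,\|T(x)\|\qquad\text{for all }x. \tag{3}$$
The value $\delta=1$ is always attained by $A=0$, $u=0$. If $\delta<1$, then (3) says that $T(x)$ and $Ax+u$ have the same zeros and elsewhere make an angle of at most $\arcsin\delta$. Our main result is the following.

**Theorem 1.2.** *There is an absolute constant $C$ with the following property. If $n\ge2$, $\varepsilon\ge0$ and $T:\mathbb R^n\to\mathbb R^n$ is $\varepsilon$-pseudoaffine, then (3) holds for some positive $g$, skew-symmetric $A$ and $u\in\mathbb R^n$, with*
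$$\delta=C\varepsilon\log n .$$

The case $\varepsilon=0$ is the nontrivial half of Theorem 1.1, which our proof does not use. The dependence on both $\varepsilon$ and $n$ is optimal.

**Theorem 1.3.** *Let $0<\varepsilon\le1$.*

*a) For every $n\ge2$ there is a continuous $\varepsilon$-pseudoaffine map on $\mathbb R^n$ for which (3) forces $\delta\ge\frac1{48}\min\{1,\varepsilon\log n\}$.*

*b) There is a continuous $\varepsilon$-pseudoaffine map on the Hilbert space $\ell_2$ for which (3) forces $\delta\ge 3/16$.*

It matters that the premise of (2) is exact. If the same tolerance is put in the premise as well, uniform stability fails already in $\mathbb R^4$ (Example 7.1).

The method also covers quasimonotone maps [11], which may be multivalued and only densely defined. We call a multivalued map $T$ *$\varepsilon$-quasimonotone* if, for all $x^*\in T(x)$ and $y^*\in T(y)$,
$$\langle x^*,y-x\rangle>0\ \Rightarrow\ \langle y^*,y-x\rangle\ge-\varepsilon\|y^*\|\,\|y-x\|.$$

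**Theorem 1.4.** *Let $n\ge2$ and $\varepsilon\ge0$. Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ have a nonzero value at each point of a dense set, and let $T$ and $-T$ be $\varepsilon$-quasimonotone. Then there are a skew-symmetric $A$ and a vector $u$, not both zero, such that*
$$\left\|\frac{x^*}{\|x^*\|}-\frac{Ax+u}{\|Ax+u\|}\right\|\le C\varepsilon\log n$$
*whenever $0\ne x^*\in T(x)$ and $Ax+u\neq0$. Here $C$ is an absolute constant.*

We know of no earlier quantitative form of Theorem 1.1. The closest stability results concern isometries. Improving on John [7], Kalton [8] proved that an $\varepsilon$-quasi-isometry of the Euclidean unit ball of $\mathbb R^n$ into $\mathbb R^n$ lies within $C\varepsilon(1+\log n)$ of an isometry, and that this is sharp; see also Matoušková [12]. Cuesta and Wolf [3] found a logarithmic lower bound for the stability of Wigner's theorem.

The hypotheses in those works control distances or inner products. Ours is a condition on signs, and neither the factor $g$ nor the rank of $A$ is known in advance. Most of our work goes into producing an almost additive map from these signs. We then linearize it by adapting Kalton's approach. The idea of viewing the problem projectively comes from [1].

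Section 2 reduces Theorems 1.2 and 1.4 to a statement about separating hyperplanes. In Section 3 we pass to homogeneous coordinates and show that, unless the direction of $T$ is almost constant, the points where it jumps form a subspace. Let $m$ be the codimension of that subspace. Section 4 treats $m\le2$, Section 5 treats three-dimensional subspaces, and Section 6 completes the proof for all $m$. Theorem 1.3 is proved in Section 7.

We now fix notation. The unit sphere of $\mathbb R^n$ is $\mathbb S$, and $\nu(a)=a/\|a\|$ for $a\ne0$. We shall often use the elementary relations
$$\|\nu(a)-\nu(b)\|\le 2\|a-b\|/\|a\|\qquad(a,b\ne0), \tag{4}$$
$$\langle a,\nu(a-b)\rangle=-\langle b,\nu(a-b)\rangle=\tfrac12\|a-b\|\qquad(a,b\in\mathbb S,\ a\ne b). \tag{5}$$
The symbol $O(t)$ denotes a number or vector whose norm is at most an absolute constant times $t$. "Small" means less than a suitable positive absolute constant. In particular, no implied constant depends on $n$. We assume $n\geq 2$ throughout.

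## 2. Reduction to a separation property

Let $\Gamma\subseteq\mathbb R^n\times\mathbb S$ have dense projection on the first factor. We say that $\Gamma$ is *$\varepsilon$-separated* if for every $v\in\mathbb S$ there is an affine function $\ell_v\not\equiv0$ on $\mathbb R^n$, constant on each line parallel to $v$, such that
$$(x,s)\in\Gamma,\quad|\langle s,v\rangle|>\varepsilon\quad\Rightarrow\quad\langle s,v\rangle\,\ell_v(x)\ge0. \tag{6}$$
Sections 3–6 are devoted to the following result.

**Theorem 2.1.** *If $\varepsilon\geq0$ and $\Gamma$ is $\varepsilon$-separated, then there are a skew-symmetric $A$ and a vector $u$, not both zero, such that $s=\nu(Ax+u)+O(\varepsilon\log n)$ for all $(x,s)\in\Gamma$ with $Ax+u\ne0$.*

Here we show that it is enough to prove this theorem.

**Proposition 2.2.** *Theorem 2.1 implies Theorem 1.4.*

**Proof.** We check that $\Gamma=\{(x,\nu(x^*)):0\ne x^*\in T(x)\}$ is $\varepsilon$-separated. Given $v\in\mathbb S$, use density to choose $(x_k,s_k)\in\Gamma$ with $\|x_k\|\to\infty$ and $\nu(x_k)\to v$. Multiply the function $y\mapsto\langle s_k,x_k-y\rangle$ by a positive number to bring it to the form
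$$\phi_k(y)=\langle p_k,y\rangle+q_k,\qquad \|p_k\|^2+q_k^2=1.$$
Along a subsequence, $\phi_k$ converges to a nonzero affine function $\ell_v=\langle p,\cdot\rangle+q$. Dividing $\phi_k(x_k)=0$ by $\|x_k\|$ and passing to the limit gives $\langle p,v\rangle=0$.

Let $(y,s)\in\Gamma$ and $|\langle s,v\rangle|>\varepsilon$. For large $k$, the number $\langle s,x_k-y\rangle$ has the sign of $\langle s,v\rangle$ and modulus greater than $\varepsilon\|x_k-y\|$. Since $T$ and $-T$ are $\varepsilon$-quasimonotone, $\phi_k(y)$ cannot have the strictly opposite sign. In the limit we obtain (6). □

**Proposition 2.3.** *Theorem 1.4 implies Theorem 1.2.*

**Proof.** We may assume that $T\not\equiv0$ and that $\varepsilon\log n$ is small, since otherwise $A=0$, $u=0$ will do. By contraposition, (2) for $T$ and $-T$ gives
$$|\langle T(y),y-x\rangle|>\varepsilon\|T(y)\|\,\|y-x\|\ \Rightarrow\ \langle T(x),y-x\rangle\langle T(y),y-x\rangle>0. \tag{7}$$

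We first show that $D=\{x:T(x)\ne0\}$ is dense. Suppose that $r=\operatorname{dist}(x_0,D)>0$. Take $y\in D$ with $\|y-x_0\|<2r$ and put $b=\nu(T(y))$. The points $x_\pm=x_0\pm rb/2$ are zeros of $T$, so (7) gives $|\langle b,y-x_\pm\rangle|\le5\varepsilon r/2$. Subtracting, we get $r\le5\varepsilon r$, which is false.

Theorem 1.4 now provides $K(x)=Ax+u\not\equiv0$ such that
$$\|\nu(T(x))-\nu(K(x))\|\le\delta=O(\varepsilon\log n)$$
on the dense set $D'=D\cap\{K\ne0\}$. It remains to show that $T$ and $K$ have the same zeros. Then (3) holds with $g=\|T\|/\|K\|$ on $D$ and $g=1$ elsewhere.

Suppose that $T(x)=0\ne K(x)$. Choose $y_k\in D'$ with $y_k\to x$ and $\nu(y_k-x)\to\nu(K(x))$. By (7), $|\langle\nu(T(y_k)),\nu(y_k-x)\rangle|\le\varepsilon$. In the limit $1\le\varepsilon+\delta$, which is false.

Suppose that $K(y)=0\ne T(y)$, and put $b=\nu(T(y))$. Now $A\ne0$, so we can choose $z\in\mathbb S$ such that $Az\neq0$ and $a=\nu(Az)$ satisfies $\langle a,b\rangle\ge0$. For $x=y+\nu(a+b)$ we have
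$$\langle a,x-y\rangle=\langle b,x-y\rangle\ge1/\sqrt2,$$
so $\langle T(x),x-y\rangle>0$ by (7). Choose $y_k\in D'$ with $y_k\to y$ and $\nu(y_k-y)\to-z$. Then $\nu(K(y_k))\to-a$. For large $k$ we therefore have $\langle\nu(T(y_k)),\nu(x-y_k)\rangle<-\varepsilon$ and $\langle T(x),x-y_k\rangle>0$. This contradicts (7). □

It suffices to prove Theorem 2.1 when $\varepsilon>0$ and $\varepsilon\log n$ is small. If $\varepsilon\log n$ is not small, any nonzero constant map will do. If $\varepsilon=0$, apply the result with $\varepsilon_k\downarrow0$, normalize the pairs $(A_k,u_k)$ to have norm one, and take a cluster point. We make these assumptions until the end of Section 6.

## 3. The singular subspace

Let $\Gamma$ be $\varepsilon$-separated. We may choose the functions $\ell_v$ so that $\ell_{-v}=-\ell_v$, and we put $\ell_v=\ell_{\nu(v)}$ for every $v\ne0$. Identifying $x$ with $(x,1)$, we regard $\ell_v$ as a nonzero linear functional on $V=\mathbb R^n\times\mathbb R$. It satisfies $\ell_v(v,0)=0$.

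For $\xi\in V$ define
$$\Sigma(\xi)=\{s\in\mathbb S:\ \langle s,v\rangle\ge-\varepsilon\text{ for all }v\in\mathbb S\text{ with }\ell_v(\xi)>0\}.$$
The graph of $\Sigma$ is closed, and $\Sigma(t\xi)=\operatorname{sgn}(t)\Sigma(\xi)$ for $t\ne0$. By (6), $s\in\Sigma(x,1)$ whenever $(x,s)\in\Gamma$. Hence $\Sigma$ has nonempty values on a dense subset of $V$, and so, by compactness of $\mathbb S$, on all of $V$. The definition gives
$$s\in\Sigma(\xi),\quad\|v\|\le2,\quad|\langle s,v\rangle|>2\varepsilon\quad\Rightarrow\quad\langle s,v\rangle\,\ell_v(\xi)\ge0. \tag{8}$$

For a nonempty set $R\subseteq\mathbb S$, put
$$h(R)=\sup_{e\in\mathbb S}\ \inf_{s\in R}\langle s,e\rangle .$$
We need two observations, valid for any $\kappa>0$.

First, if $h(R)\operatorname{diam}R>\kappa$, then there are $a,b\in R$ and vectors $v_+,v_-$ with norms in $[\frac12,\frac32]$ such that
$$\langle a,v_\pm\rangle>\frac\kappa4,\qquad\langle b,v_\pm\rangle<-\frac\kappa4,\qquad\langle s,v_+-v_-\rangle>\frac\kappa2\quad\text{for all }s\in R. \tag{9}$$
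Indeed, choose $a,b\in R$ and $e\in\mathbb S$ with $\|a-b\|\inf_{s\in R}\langle s,e\rangle>\kappa$. Then $\|a-b\|>\kappa$, and by (5) we can take $v_\pm=\nu(a-b)\pm\frac14\|a-b\|e$.

Second, if $\operatorname{diam}R\le1$, then taking $e\in R$ shows that $h(R)\ge\frac12$. Consequently,
$$h(R)\operatorname{diam}R\le\kappa\quad\Rightarrow\quad\operatorname{diam}R\le2\kappa\ \text{ or }\ \big(\operatorname{diam}R>1\text{ and }h(R)\le\kappa\big). \tag{10}$$

Let $R_0=\bigcup_{x\in\mathbb R^n}\Sigma(x,1)$.

**Lemma 3.1.** *Either $\operatorname{diam}R_0\le80\varepsilon$ or $h(R_0)\le40\varepsilon$.*

**Proof.** Otherwise, by (10), we have (9) with $R=R_0$ and $\kappa=40\varepsilon$. Let $\|v-v_-\|<\varepsilon$. By (8), applied to $a$ and $b$, each of the affine functions $\ell_v$ and $\ell_{v_+}$ takes a nonnegative and a nonpositive value on $\mathbb R^n$. As they are not identically zero, both are nonconstant.

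There is no $x$ with $\ell_v(x)>0>\ell_{v_+}(x)$, because any $s\in\Sigma(x,1)$ would satisfy $\langle s,v_+-v\rangle\le4\varepsilon$, contrary to (9). So the gradient of $\ell_v$ is a nonzero multiple of the gradient $p\ne0$ of $\ell_{v_+}$. Since $\ell_v$ is constant in the direction $v$, we get $\langle p,v\rangle=0$. This cannot hold for all $v$ in a ball. □

If $\operatorname{diam}R_0\le80\varepsilon$, Theorem 2.1 holds with $A=0$ and any $u\in R_0$. Until the end of Section 6 we therefore assume that $h(R_0)\le40\varepsilon$. Fix $\kappa=500\varepsilon$, and define the set of *singular points*
$$Z=\{\xi\in V:\operatorname{diam}\Sigma(\xi)>1\}.$$

**Lemma 3.2.** *If $\xi\notin Z$, then $\operatorname{diam}\Sigma(\xi)\le2\kappa$. If $\xi\in Z$, then $h(\Sigma(\xi))\le\kappa$.*

**Proof.** By (10), it suffices to rule out (9) for $R=\Sigma(\xi)$. Suppose that (9) holds, and let $U$ be the closed ball of radius $100\varepsilon$ about $v_-$. For $v\in U$ we have $0<\|v\|\le2$ and
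$$\langle a,v\rangle>25\varepsilon,\qquad\langle b,v\rangle<-25\varepsilon,\qquad\langle s,v_+-v\rangle>150\varepsilon\quad(s\in\Sigma(\xi)).$$
By (8), $\ell_v(\xi)=\ell_{v_+}(\xi)=0$.

Suppose that $\ell_v(\zeta)>0>\ell_{v_+}(\zeta)$ for some $\zeta\in V$. The same inequalities then hold at $\xi+t\zeta$ for all $t>0$. Letting $t\downarrow0$, we obtain $s\in\Sigma(\xi)$ with $\langle s,v_+-v\rangle\le4\varepsilon$, which is impossible. Thus $\ell_v$ is a positive multiple of $\ell_{v_+}$ for every $v\in U$.

It follows that $\ell_{v_+}$ vanishes on $U\times\{0\}$, hence on $\mathbb R^n\times\{0\}$. So there is a sign $\sigma$ such that $\sigma\ell_v(x,1)>0$ for all $x\in\mathbb R^n$ and $v\in U$. Then $\sigma\langle s,v\rangle\ge-2\varepsilon$ for all $s\in R_0$ and $v\in U$. The choice $v=v_--100\varepsilon\sigma s$ gives $\langle s,\sigma v_-\rangle\ge98\varepsilon$ for all $s\in R_0$. Hence $h(R_0)\ge49\varepsilon$, contrary to our assumption. □

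Call $\xi\in V$ *generic* if $\ell_v(\xi)\ne0$ for all $v\in\mathbb Q^n\setminus\{0\}$. The nongeneric points form a countable union of hyperplanes, so the generic points are dense.

**Lemma 3.3.** *Let $z\in Z$. Then $z$ is not generic, and for every generic $\xi$,*
$$\|s-s'\|\le20\kappa\qquad\text{for all }s\in\Sigma(\xi),\ s'\in\Sigma(\xi+z). \tag{11}$$

**Proof.** We claim that for every $w\in\mathbb S$ there is $v\in\mathbb Q^n$ with $\|v-w\|\le9\kappa$ and $\ell_v(z)=0$. The two sets
$$\{a\in\Sigma(z):\langle a,w\rangle\ge-\kappa\},\qquad\{b\in\Sigma(z):\langle b,w\rangle\le\kappa\}$$
cover the compact set $\Sigma(z)$, and both are nonempty by Lemma 3.2. As $\operatorname{diam}\Sigma(z)>1$, there are $a$ in the first and $b$ in the second with $\|a-b\|>\frac12$. By (5), the vector $v'=w+8\kappa\,\nu(a-b)$ satisfies $\langle a,v'\rangle>\kappa$ and $\langle b,v'\rangle<-\kappa$. By (8), $\ell_v(z)=0$ for all $v$ near $v'$. This proves the claim, and shows that $z$ is not generic.

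If (11) fails, apply the claim to $w=\nu(s-s')$. Then $\langle s,v\rangle>\kappa$ and $\langle s',v\rangle<-\kappa$, so
$$\ell_v(\xi)\ge0\ge\ell_v(\xi+z)=\ell_v(\xi).$$
Thus $\xi$ is not generic. □

**Proposition 3.4.** *The set $Z$ is a proper subspace of $V$. Let $W$ be a complement of $Z$, let $\pi:V\to W$ be the projection along $Z$, and put $Jv=\pi(v,0)$. There are a positive $\eta=O(\varepsilon)$ and a map $S:W\setminus\{0\}\to\mathbb S$, with $S(t\xi)=\operatorname{sgn}(t)S(\xi)$ for $t\ne0$, such that:*

*a) $\|s-S(\pi\xi)\|\le\eta$ whenever $\xi\in V\setminus Z$ and $s\in\Sigma(\xi)$;*

*b) if $\xi\in W\setminus\{0\}$, $v\in\mathbb S$ and $|\langle S(\xi),v\rangle|>\eta$, then $\langle S(\xi),v\rangle\,\ell_v(\xi)>0$;*

*c) $|\langle S(Jv),v\rangle|\le\eta\|v\|$ whenever $Jv\ne0$.*

**Proof.** Since $\Sigma(0)=\mathbb S$, the set $Z$ contains $0$, and it is closed under scalar multiplication. Let $z,z'\in Z$, let $\xi$ be generic and let $s\in\Sigma(\xi)$. For all but countably many $t$, both $t\xi$ and $t\xi+z$ are generic. For these $t$, two applications of (11) show that $\Sigma(t\xi+z+z')$ lies within $40\kappa$ of $\operatorname{sgn}(t)s$. Letting $t\to0$ from each side, we get
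$$\operatorname{diam}\Sigma(z+z')\ge2-80\kappa>1.$$
So $Z$ is a subspace. It is proper because it contains no generic point.

Select $S(\xi)\in\Sigma(\xi)$ with the stated homogeneity. Let $\xi\notin Z$. Apply (11) with $z=\pi\xi-\xi$ at generic points tending to $\xi$. In the limit, some point of $\Sigma(\xi)$ lies within $20\kappa$ of some point of $\Sigma(\pi\xi)$. By Lemma 3.2, a) holds with the bound $24\kappa$. Put $\eta=25\kappa$.

Now let $\xi\notin Z$, $v\in\mathbb S$ and $\ell_v(\xi)\le0$. Since $\ell_v\ne0$, the point $\xi$ is a limit of points of $V$ at which $\ell_v<0$. Hence some $s\in\Sigma(\xi)$ has $\langle s,v\rangle\le\varepsilon$, and so $\langle S(\pi\xi),v\rangle\le\eta$. Applying this to $v$ and $-v$ gives b). Applying it to $v$ and $-v$ at $\xi=(v,0)$ gives c). □

Put $m=\dim W$, so that $1\le m\le n+1$. In the next three sections we approximate $S$ by the direction of an injective linear map.

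## 4. The case $m\le2$

When $m=2$, property b) alone would allow any odd monotone reparametrization of a great circle. It is property c) that excludes this.

**Proposition 4.1.** *If $m\le2$, there is an injective linear map $L:W\to\mathbb R^n$ such that $S(\xi)=\nu(L\xi)+O(\eta)$ for all $\xi\ne0$.*

**Proof.** If $m=1$, fix $\xi_0\ne0$ and put $L(t\xi_0)=tS(\xi_0)$.

Let $m=2$. Then $J\ne0$, because $\pi$ is onto and $\mathbb R^n\times\{0\}$ has codimension one in $V$. For $\xi\ne0$ in the range of $J$, put $N_\xi=J^{-1}(\mathbb R\xi)$. By c), the inequality $|\langle S(\xi),v\rangle|\le\eta\|v\|$ holds on $N_\xi\setminus\ker J$, hence by density on $N_\xi$. In particular $N_\xi\ne\mathbb R^n$. So $J$ does not have rank one, and is onto.

Identify $W$ with $\mathbb R^2$ and define $L$ by $\langle L\xi,v\rangle=\det(Jv,\xi)$. Then $L$ is injective and $N_\xi=(L\xi)^\perp$. It follows that
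$$S(\xi)=\sigma(\xi)\,\nu(L\xi)+O(\eta),\qquad\sigma(\xi)\in\{-1,1\}.$$
For $v=S(\xi)$, property b) gives $\ell_v(\xi)>0$. For $\xi'$ near $\xi$ we then have $\ell_v(\xi')>0$, and so $\langle S(\xi'),S(\xi)\rangle\ge-\eta$. Thus $\sigma$ is locally constant, hence constant on the connected set $W\setminus\{0\}$. Replace $L$ by $\sigma L$. □

## 5. Three-dimensional subspaces

The next result is a quantitative form of the fundamental theorem of projective geometry for the real plane. Its proof follows the classical construction of a net from four points, and uses only the homogeneity of $S$ and property b).

**Proposition 5.1.** *For every three-dimensional subspace $M\subseteq W$ there is an injective linear map $L_M:M\to\mathbb R^n$ such that $S(\xi)=\nu(L_M\xi)+O(\eta)$ for all $\xi\in M\setminus\{0\}$.*

**Proof.** For nonzero vectors $\zeta_1,\dots,\zeta_k\in W$ we have
$$\zeta_1+\dots+\zeta_k=0\quad\Rightarrow\quad\operatorname{dist}\big(0,\operatorname{conv}\{S(\zeta_1),\dots,S(\zeta_k)\}\big)\le\eta. \tag{12}$$
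Otherwise some $v\in\mathbb S$ would satisfy $\langle S(\zeta_i),v\rangle>\eta$ for all $i$, and b) would give $\ell_v(\zeta_i)>0$ for all $i$.

*Step 1: choice of coordinates.* Choose successively nonzero $\xi_1,\xi_2,\xi_3\in M$ such that $\ell_{S(\xi_i)}(\xi_j)=0$ for $i<j$. By b), $|\langle S(\xi_i),S(\xi_j)\rangle|\le\eta$ for $i\ne j$. So there are orthonormal vectors $e_i=S(\xi_i)+O(\eta)$. For any fixed choice of signs, every convex combination of $\pm e_1,\pm e_2,\pm e_3$ has norm at least $1/\sqrt3$. Hence (12) shows that the $\xi_i$ form a basis of $M$.

Let $\xi=\sum t_i\xi_i\ne0$. Apply (12) to $-\xi$ and the nonzero terms $t_i\xi_i$. We obtain convex weights $\lambda_0,\dots,\lambda_3$, with $\lambda_i=0$ when $t_i=0$, such that
$$\lambda_0S(\xi)=\sum_{i=1}^3\lambda_i\operatorname{sgn}(t_i)e_i+O(\eta).$$
Taking norms gives $(1-\lambda_0)/\sqrt3\le\lambda_0+O(\eta)$, whence $\lambda_0\ge\frac13$. Therefore
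$$S(\xi)=\sum_{i=1}^3\mu_i\operatorname{sgn}(t_i)e_i+O(\eta)\qquad\text{for some }\mu_i\ge0. \tag{13}$$

Choose a nonzero $\xi_4\in M$ at which $\ell_{e_1-e_2}$ and $\ell_{e_2-e_3}$ vanish. By b) and (13), after changing the sign of $\xi_4$ if necessary,
$$S(\xi_4)=\nu(e_1+e_2+e_3)+O(\eta).$$
By (13) again, all three coordinates of $\xi_4$ are positive. Rescale $\xi_1,\xi_2,\xi_3$ by positive factors so that $\xi_4=\xi_1+\xi_2+\xi_3$, and define $L_M\xi_i=e_i$.

We use the bases $(\xi_i)$ and $(e_i)$ to identify both $M$ and $L_M(M)$ with $\mathbb R^3$. Let $S'$ be $S$ followed by the orthogonal projection onto $L_M(M)$. By (13), $S'=S+O(\eta)$ on $M\setminus\{0\}$. It remains to prove that
$$S'(\xi)=\nu(\xi)+O(\eta). \tag{14}$$

*Step 2: the points of $\{-1,0,1\}^3$.* If $\xi,\xi',\xi''$ are nonzero and linearly dependent, then (12) yields
$$|\det(S'(\xi),S'(\xi'),S'(\xi''))|\le3\eta, \tag{15}$$
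because one of the convex weights is at least $\frac13$.

We know (14) for the three basis vectors and for $(1,1,1)$. We extend it by means of (13) and (15), treating in each of the following lines all permutations of the coordinates as well.

- The vector $(1,1,0)$ is in the span of $(0,0,1)$ and $(1,1,1)$. So its coefficients in (13) satisfy $\mu_1=\mu_2+O(\eta)$, which gives (14).
- The vector $(1,-1,0)$ is in the span of $(1,0,1)$ and $(0,1,1)$. Again $\mu_1=\mu_2+O(\eta)$.
- The vector $(1,1,-1)$ is in the span of $(0,0,1)$ and $(1,1,0)$, and in the span of $(1,0,0)$ and $(0,1,-1)$. So its three coefficients agree up to $O(\eta)$.

Since $S'$ is odd, (14) holds at every nonzero point of $\{-1,0,1\}^3$.

*Step 3: the remaining points.* By homogeneity and the symmetric roles of the coordinates, it suffices to treat $\xi=(p,1)$ with $p\in Q=[-1,1]^2$.

Let $v$ be one of the four vectors $(\pm1,0,2)/\sqrt5$, $(0,\pm1,2)/\sqrt5$. At the corners of $Q$, Step 2 gives $\langle S(p,1),v\rangle\ge1/\sqrt{15}-O(\eta)>\eta$. Hence $\ell_v(p,1)>0$ at the corners, and so on all of $Q$. By b), $\langle S(p,1),v\rangle\ge-\eta$ on $Q$. Thus the vector $s=S'(p,1)$ satisfies $|s_1|,|s_2|\le2s_3+3\eta$. As $\|s\|=1+O(\eta)$, it follows that $s_3\ge\frac14$.

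The map $\Phi(p)=(s_1/s_3,s_2/s_3)$ is therefore bounded by $4$ on $Q$. By Step 2, $\Phi(p)=p+O(\eta)$ at the nine integer points of $Q$. Let $d$ be one of $(1,0)$, $(0,1)$, $(1,1)$, $(1,-1)$. Applying (15) to $(p,1)$, $(q,1)$, $(d,0)$, and using Step 2 for $(d,0)$, we get
$$\det(\Phi(p)-\Phi(q),d)=O(\eta)\qquad\text{whenever }p,q\in Q,\ p-q\in\mathbb Rd.$$

Put $f(t)=\Phi_1(t,t)$. The direction $(1,1)$, with $q=0$, gives $\Phi_2(t,t)=f(t)+O(\eta)$. The two coordinate directions then give
$$\Phi(t,r)=(f(t),f(r))+O(\eta),$$
and the direction $(1,-1)$ gives
$$f\Big(\frac{t+r}2\Big)=\frac{f(t)+f(r)}2+O(\eta)\qquad(t,r\in[-1,1]).$$
Let $\omega=\sup_{|t|\le1}|f(t)-t|$, which is finite. Every point of $[-1,1]$ is the midpoint of an endpoint and a point of the interval, and $f(\pm1)=\pm1+O(\eta)$. Hence $\omega\le\omega/2+O(\eta)$, so $\omega=O(\eta)$. Thus $\Phi(p)=p+O(\eta)$ on $Q$, and (14) follows. □

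## 6. The general case

We first join the maps $L_M$ into one almost additive map. A map $F$ is called *homogeneous* if $F(t\xi)=tF(\xi)$ for all real $t$.

**Lemma 6.1.** *If $m\ge3$, there are a positive $\theta=O(\eta)$ and a homogeneous map $F:W\to\mathbb R^n$, vanishing only at $0$, such that $S(\xi)=\nu(F(\xi))+O(\eta)$ for $\xi\ne0$ and*
$$\|F(\xi+\zeta)-F(\xi)-F(\zeta)\|\le\theta\,(\|F(\xi)\|+\|F(\zeta)\|)\qquad(\xi,\zeta\in W). \tag{16}$$

**Proof.** Fix a nonzero $\xi_0\in W$. We consider only three-dimensional subspaces $M$ containing $\xi_0$, and normalize $L_M$ by a positive factor so that $\|L_M\xi_0\|=1$. We claim that
$$\|L_M\xi-L_{M'}\xi\|=O(\eta)\,\|L_M\xi\|\qquad(\xi\in M\cap M'). \tag{17}$$

On $\mathbb R\xi_0$ this follows from Proposition 5.1. If $\xi\notin\mathbb R\xi_0$, choose $\xi_1$ in the span of $\xi_0$ and $\xi$ so that $a_0=L_M\xi_0$ and $a_1=L_M\xi_1$ are orthonormal. By Proposition 5.1,
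$$L_{M'}\xi_0=a_0+O(\eta),\qquad L_{M'}\xi_1=\rho\,(a_1+O(\eta)),\qquad\text{where }\rho=\|L_{M'}\xi_1\|.$$
The vector $L_{M'}(\xi_0+\xi_1)$ has norm at most $1+\rho$ and direction $\nu(a_0+a_1)+O(\eta)$. Taking its inner product with $a_0-a_1$ gives $|1-\rho|=O(\eta)(1+\rho)$. So $\rho=1+O(\eta)$, and (17) follows by linearity.

For each line through $0$, choose a subspace $M$ containing it and $\xi_0$, and put $F=L_M$ on that line. By (17),
$$\|F(\xi)-L_M\xi\|=O(\eta)\|L_M\xi\|$$
for *every* $M$ containing $\xi_0$ and $\xi$. To obtain (16), apply this to $\xi$, $\zeta$ and $\xi+\zeta$, with one $M$ containing $\xi_0,\xi,\zeta$. □

The next lemma is the only source of the logarithm. It adapts the approach to quasi-linear maps in [8] to errors measured by $\|F\|$ itself. The Gaussian duality argument is the one underlying Maurey's extension theorem [13].

**Lemma 6.2.** *Let $\dim W=m\le n+1$. Let $F:W\to\mathbb R^n$ be homogeneous, vanish only at $0$, and satisfy (16) with $\theta>0$ and $\theta\log n$ small. Then there is a linear map $L:W\to\mathbb R^n$ such that*
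$$\|F(\xi)-L\xi\|=O(\theta\log n)\,\|F(\xi)\|\qquad(\xi\in W).$$

**Proof.** We first arrange measurability. Fix a Euclidean norm on $W$. Expansion in a basis and (16) show that $F(\zeta)\to0$ as $\zeta\to0$. By (16), each unit vector $\xi$ therefore has a neighbourhood on which $\|F-F(\xi)\|\le2\theta\|F(\xi)\|$. Cover the unit sphere by finitely many such neighbourhoods. On a Borel subset of the sphere containing exactly one point of each antipodal pair, this gives a finitely valued Borel map $\widetilde F$ with $\|F-\widetilde F\|\le2\theta\|\widetilde F\|$. Its homogeneous extension satisfies the same inequality, and satisfies (16) with a constant $O(\theta)$. So we may assume that $F$ is Borel and has linear growth.

Let $\gamma_1,\gamma_2,\dots$ be independent standard Gaussian variables, and put $\alpha_k=(1+\sqrt2\,\theta)^k-1$. We claim that for $N\le2^k$ and $\xi_1,\dots,\xi_N\in W$,
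$$\Big\|F\Big(\sum_{i=1}^N\gamma_i\xi_i\Big)-\sum_{i=1}^N\gamma_iF(\xi_i)\Big\|_{L^2}\le\alpha_k\,\sigma,\qquad\text{where }\sigma^2=\sum_{i=1}^N\|F(\xi_i)\|^2. \tag{18}$$
For $k=0$ this is homogeneity. For the inductive step, split the indices into two groups of size at most $2^{k-1}$. Let $X_1,X_2$ be the corresponding parts of $\sum\gamma_i\xi_i$, and let $\sigma_1^2+\sigma_2^2=\sigma^2$ be the corresponding splitting of $\sigma^2$. The errors in (18) for the two groups are independent, and have mean zero because $F$ is odd. So their sum has $L^2$ norm at most $\alpha_{k-1}\sigma$. Also $\|F(X_j)\|_{L^2}\le(1+\alpha_{k-1})\sigma_j$, so (16) gives
$$\|F(X_1+X_2)-F(X_1)-F(X_2)\|_{L^2}\le\sqrt2\,\theta(1+\alpha_{k-1})\sigma.$$
Adding the two bounds proves (18).

Take $k=\lceil\log_2(mn+1)\rceil$, so that $\alpha_k=O(\theta\log n)$. It suffices to solve the following system of linear inequalities in the unknown $L$:
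$$\langle F(\xi)-L\xi,y\rangle\le\alpha_k\qquad\text{for all }\xi\in W,\ y\in\mathbb S\text{ with }\|F(\xi)\|=1.$$
Finitely many of these inequalities already confine $L$ to a bounded set. Hence, if the system has no solution, compactness and Helly's theorem give an inconsistent subsystem, indexed by $N\le mn+1$ pairs $(\xi_i,y_i)$. By Farkas' lemma there are $\lambda_i\ge0$ with $\sum\lambda_i=1$ and
$$\sum\lambda_i\,\xi_i\otimes y_i=0,\qquad\sum\lambda_i\langle F(\xi_i),y_i\rangle>\alpha_k.$$

Put $X=\sum\gamma_i\sqrt{\lambda_i}\,\xi_i$ and $Y=\sum\gamma_i\sqrt{\lambda_i}\,y_i$. These vectors are jointly Gaussian and uncorrelated, hence independent. Thus $\mathbb E\langle F(X),Y\rangle=0$. Since $\|Y\|_{L^2}=1$, (18) gives
$$\sum\lambda_i\langle F(\xi_i),y_i\rangle=\mathbb E\Big\langle\sum\gamma_i\sqrt{\lambda_i}\,F(\xi_i)-F(X),\,Y\Big\rangle\le\alpha_k,$$
a contradiction. □

It remains to restore exact skew-symmetry. Taking the skew-symmetric part of a matrix $B$ is not enough, because the error at $x$ must be small compared with $\|Bx\|$, even near the kernel of $B$. The following lemma is a variant of a decomposition of bilinear forms attributed to Xu in [4]; see also [6]. We include a direct proof.

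**Lemma 6.3.** *Let $B$ be an $n\times n$ matrix with $|\langle Bx,x\rangle|\le\beta\|Bx\|\,\|x\|$ for all $x$, where $\beta\geq0$. Then $(I-E)B$ is skew-symmetric for some matrix $E$ of operator norm at most $\beta$.*

**Proof.** The symmetric parts of the matrices $EB$ with $\|E\|\le\beta$ form a compact convex set. We must show that it contains the symmetric part of $B$. Its support function at a symmetric matrix $H$ is
$$\max_{\|E\|\le\beta}\operatorname{tr}(EBH)=\beta\operatorname{tr}\big[(HB^{\mathsf T}BH)^{1/2}\big].$$
So it suffices to bound $\operatorname{tr}(BH)$ by this number.

For $\tau>0$ let $P=(HB^{\mathsf T}BH+\tau I)^{1/2}$. Diagonalizing $P^{-1/2}HP^{-1/2}$, we can write $P=XX^{\mathsf T}$ and $H=X\Lambda X^{\mathsf T}$, with $X$ invertible and $\Lambda=\operatorname{diag}(\lambda_i)$. Then $X\Lambda^2X^{\mathsf T}=HP^{-1}H$. The columns $x_i$ of $X$ satisfy $\sum\|x_i\|^2=\operatorname{tr}P$ and
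$$\sum\lambda_i^2\|Bx_i\|^2=\operatorname{tr}(BHP^{-1}HB^{\mathsf T})=\operatorname{tr}\big(P^{-1}(P^2-\tau I)\big)\le\operatorname{tr}P.$$
By the hypothesis and the Cauchy–Schwarz inequality,
$$\operatorname{tr}(BH)=\sum\lambda_i\langle Bx_i,x_i\rangle\le\beta\operatorname{tr}P.$$
Now let $\tau\downarrow0$. □

**Proof of Theorems 2.1, 1.4 and 1.2.** By the reductions in Sections 2 and 3, we may work in the setting of Proposition 3.4. There is an injective linear map $L:W\to\mathbb R^n$ such that
$$S(\xi)=\nu(L\xi)+O(\varepsilon\log n)\qquad(\xi\in W\setminus\{0\}). \tag{19}$$
For $m\le2$ this is Proposition 4.1. For $m\ge3$ it follows from Lemmas 6.1 and 6.2 and (4).

By (19) and Proposition 3.4 c), the matrix $B=LJ$ satisfies the hypothesis of Lemma 6.3 with $\beta=O(\varepsilon\log n)<1$. Let $E$ be given by that lemma, and put
$$A=(I-E)LJ,\qquad u=(I-E)L\pi(0,1).$$
Then $A$ is skew-symmetric and $Ax+u=(I-E)L\pi(x,1)$. This vector vanishes exactly when $(x,1)\in Z$. Since $Z$ is a proper subspace, $A$ and $u$ are not both zero.

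If $(x,s)\in\Gamma$ and $Ax+u\ne0$, then Proposition 3.4 a), (19) and (4) give
$$s=\nu(Ax+u)+O(\varepsilon\log n).$$
This proves Theorem 2.1. Theorems 1.4 and 1.2 follow by Propositions 2.2 and 2.3. □

## 7. Sharpness

The main example is built from a truncation of the Kalton–Peck map [9]. The averaging argument and the test vector are like those used for logarithmic spiral maps in [3]; see also [8, 12]. Note that $T$ is $\varepsilon$-pseudoaffine as soon as
$$|\langle T(y)-T(x),y-x\rangle|\le\varepsilon\|T(y)\|\,\|y-x\|\qquad\text{for all }x,y. \tag{20}$$

**Proof of Theorem 1.3.** Regard $\mathbb C^k$, $k\ge3$, and complex $\ell_2$ as real Hilbert spaces. The latter is isometric to real $\ell_2$. Put $\varphi(0)=2$ and
$$\varphi(t)=1+\min\Big\{1,\frac\varepsilon2\log\frac1t\Big\}\qquad(0<t\le1).$$
On either space define $T(0)=0$ and
$$T(x)_j=i\,\varphi(|x_j|/\|x\|)\,x_j\qquad(x\ne0).$$
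Then $T$ is homogeneous, $\langle T(x),x\rangle=0$ and $\|x\|\le\|T(x)\|\le2\|x\|$. It is continuous, since $z\mapsto\varphi(|z|)z$ is Lipschitz on the unit disc.

The inequality between the geometric and logarithmic means gives $st\,|\log(s/t)|\le\sqrt{st}\,|s-t|$ for $s,t>0$. Hence, for unit vectors $x$ and $y$,
$$\begin{aligned}|\langle T(x),y\rangle+\langle T(y),x\rangle|&=\Big|\sum_j\big(\varphi(|x_j|)-\varphi(|y_j|)\big)\operatorname{Re}(ix_j\bar y_j)\Big|\\&\le\frac\varepsilon2\sum_j\sqrt{|x_j||y_j|}\;|x_j-y_j|\le\frac\varepsilon2\|x-y\|.\end{aligned}$$
For arbitrary nonzero $x,y$, homogeneity and (4) give
$$|\langle T(y)-T(x),y-x\rangle|\le\frac\varepsilon2\|x\|\,\|y\|\,\|\nu(x)-\nu(y)\|\le\varepsilon\|y\|\,\|y-x\|.$$
The left side vanishes if $x=0$ or $y=0$. So (20) holds.

Suppose that (3) holds on $\mathbb C^k$ with $\delta<1$. At $x=0$ it gives $u=0$. For $x\ne0$, the vector $Ax$ belongs to the convex set $\mathcal C_x$ of nonzero vectors making an angle of at most $\arcsin\delta$ with $T(x)$.

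The map $T$ commutes with every signed permutation $U$ of the $k$ complex coordinates, so $U^{-1}AUx\in\mathcal C_x$. The average $\bar A$ of the maps $U^{-1}AU$ therefore satisfies $\bar Ax\in\mathcal C_x$. Since $\bar A$ commutes with sign changes, it preserves each complex coordinate axis. Being skew-symmetric, it acts on that axis as a real multiple of $i$. Since it commutes with permutations, the multiple is the same on all axes. It follows that the sine of the angle between $ix$ and $T(x)$ is at most $\delta$ for all $x\ne0$.

Take $x=p+q$, where $p=(1,0,\dots,0)$ and $q=(0,1,\dots,1)/\sqrt{k-1}$. Then $T(x)=i(ap+bq)$, with $a=\varphi(1/\sqrt2)$ and $b=\varphi(1/\sqrt{2k-2})$. Therefore
$$\delta\ge\frac{b-a}{\sqrt{2(a^2+b^2)}}\ge\frac{b-a}4\ge\frac1{16}\min\{3,\varepsilon\log(k-1)\}. \tag{21}$$

The bound (21) also holds for any extension of $T$ to a larger Hilbert space: restrict (3) to $\mathbb C^k$ and project orthogonally onto $\mathbb C^k$. The map on $\ell_2$ extends the map on $\mathbb C^k$ for every $k$, which proves b).

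For $n\ge6$ take $k=\lfloor n/2\rfloor$. If $n$ is odd, use the extension $(x,t)\mapsto(T(x),0)$, which still satisfies (20). Since $(k-1)^3\ge n$, (21) proves a) for these $n$.

For $2\le n\le5$ take instead $T(x)=e_1+\frac\varepsilon2\sin(x_1)e_2$, where $e_1,e_2$ are the first two standard basis vectors. This map satisfies (20). If (3) holds with $\delta<1$, then $\nu(tAe_1+u)$ has a limit as $t\to\infty$. This limit makes an angle of at most $\arcsin\delta$ with both vectors $e_1\pm\frac\varepsilon2e_2$. Hence $\arcsin\delta\ge\arctan(\varepsilon/2)$, so $\delta\ge\varepsilon/3$. This completes the proof of a). □

Finally, we show that the premise of (2) cannot be given the same tolerance as its conclusion.

**Example 7.1.** Let $\varepsilon>0$. On $\mathbb R^4=\mathbb C^2$ put
$$A_r(z_1,z_2)=\big(iz_1,\ i(2+\sin(\varepsilon\log r))z_2\big),\qquad T(x)=A_{\|x\|}x,\qquad T(0)=0.$$
Each $A_r$ is skew-symmetric. For $0<\|x\|\le\|y\|$ we thus have
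$$\begin{aligned}|\langle T(y)-T(x),y-x\rangle|&=|\langle(A_{\|y\|}-A_{\|x\|})x,\,y-x\rangle|\\&\le\varepsilon\|x\|\log\frac{\|y\|}{\|x\|}\;\|y-x\|\le\varepsilon\|T(y)\|\,\|y-x\|.\end{aligned}$$
So for all $x,y$ the left side is at most $\varepsilon(\|T(x)\|+\|T(y)\|)\|y-x\|$. Consequently both $T$ and $-T$ satisfy
$$\langle T(x),y-x\rangle\ge\varepsilon\|T(x)\|\,\|y-x\|\ \Rightarrow\ \langle T(y),y-x\rangle\ge-\varepsilon\|T(y)\|\,\|y-x\|.$$
Along the ray $\{(t,t):t>0\}$, the map $T$ takes each of the directions $(i,i)$ and $(i,3i)$ at arbitrarily large $t$. The direction of an affine map without zeros on this ray converges as $t\to\infty$. Hence (3) forces $\delta\ge\sin(\frac12\arctan\frac12)>\frac15$, however small $\varepsilon$ is.
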